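# Optimal Convex Certificates for Geometric Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiers of geometric robustness such as DeepG cover the transformed copies of an image by convex sets and call a network verifier on each set. We determine the worst-case number of calls up to a constant factor. Consider bilinear interpolation at large resolution $n$, and a fixed composition of transformations that contains a rotation and has no redundant parameter. Suppose it has $d$ parameters, $k$ of which are not translations. For networks that are 1-Lipschitz in the normalized $L^p$ norm and have a small margin $\gamma\ge n^{-4}$, the answer is

$$\Theta\big(n^k\min\{\gamma^{-p/(p+1)},\,n^2\}^d\big).$$

The lower bound allows arbitrary convex sets and an exact verifier, and it holds for a convolutional network with a constant number of filters. Per-pixel linear constraints on suitable splits attain the upper bound. In this setting, neither tighter convex relaxations nor per-pixel polynomial constraints of fixed degree on convex splits improve the worst case by more than a constant factor.

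## 1 Introduction

The rotated, scaled and sheared copies of an image form a curved set in pixel space, which we call its *orbit*. Network verifiers expect convex input regions. DeepG, introduced by Balunović, Baader, Singh, Gehr and Vechev [1], therefore splits the parameter range and encloses each pixel between two linear functions on every split. Each split costs one verifier call.

The choice of relaxation strongly affects this cost. In a recent CIFAR-10 experiment, intervals used splits of $0.0002^\circ$ to reach about the certified accuracy that linear constraints reached with splits of $0.0125^\circ$ [4]. It is natural to look for another gain of this kind. The constraints of DeepG are asymptotically optimal only among linear constraints for one pixel on one given split. One could also use piecewise linear constraints [3], couple different pixels, or take exact convex hulls.

We show that, for compositions containing a rotation, none of these changes improves the worst-case order attained by linear constraints on well-chosen splits. The obstacle is the kink that bilinear interpolation has along every grid line. If the preimage of a pixel crosses a grid line between two parameter values, the average of the two images reads from both sides of that line. No transformed image does so, but every convex set containing the two images contains their average.

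**Main contributions** The following results hold for compositions that contain a rotation and have no redundant parameter, at large resolution and small margin.

- A lower bound on the size of every convex certificate for an explicit convolutional network (Theorem 1). A similar bound holds with high probability for any image after adding noise, when the classifier measures distance to the orbit (Theorem 2).
- A matching upper bound for $\gamma\ge n^{-4}$, using per-pixel linear constraints (Theorem 3). The constraints of DeepG on adaptively bisected boxes already match it if $\gamma\ge n^{-2-2/p}$ and either $d<p+1$ or $n\ge\gamma^{-d/(p+1)}$ (Theorem 4).
- Tight bounds for intervals, which need $\Theta(n^k\gamma^{-d})$ calls, and the absence of any gain in order from polynomial constraints of fixed degree on convex splits (Theorem 5).

## 2 Related work

**Certification of geometric transformations** Interval relaxations were used in [2, 5] and linear ones in [1, 6]. Later work developed convex piecewise linear constraints [3], a much faster computation of linear constraints [4], and an extension to homographies [7]. The closest negative result is due to Mohapatra et al. [6, Theorem A.1]. They observe that one pass of a linear relaxation verifier certifies a whole convex hull, so large ranges must be split. We are not aware of earlier matching bounds on the number of splits.

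**Barriers for convex relaxations** The barriers of [8, 9] concern the error made in relaxing the network. Ours remains when the network is analyzed exactly. Using midpoints to bound the number of convex pieces is a known technique; see the midpoint lemma of Lubin, Vielma and Zadik [10].

**Geometry of transformed images** Wakin et al. [11] study the non-differentiability of image manifolds caused by sharp edges. Bounja and Sakat [12] show that the kinks of bilinear sampling couple transformations at first order. For nearest-neighbor sampling the orbit is finite, which permits verification by enumeration [13], and Amir et al. [14] show that there are $\Theta(n^3)$ digitized rotations. We also need to know how evenly the grid crossings are spread. We obtain this from a theorem of Kleinbock and Margulis [15]. Our general upper bound uses Guth's polynomial partitioning [16].

## 3 Background

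**Geometric image transformations** An image is a vector $x\in[0,1]^G$ with $G=\{-n,\dots,n\}^2$, padded with zeros. Fix a composition of rotations, scalings, shears and translations, each factor having its own parameters. Write $\kappa=(\mu,\tau)\in\mathbb R^k\times\mathbb R^{d-k}$, where $\tau$ collects the translations, measured in pixels. The parameters range over a fixed compact box $H$ with nonempty interior, on which all scale factors are positive. The preimage of pixel $z$ is

$$\xi_z(\kappa)=A(\mu)z+b(\kappa).$$

We denote its coordinates by $\xi_{z,1},\xi_{z,2}$ and the rows of $A$ by $a_1,a_2$. Throughout the paper we assume:

- **(A1)** One of the factors is a rotation. We call its angle $\theta$.
- **(A2)** No parameter is redundant: at some interior point of $H$, both $\mu\mapsto A(\mu)$ and $\tau\mapsto b(\mu,\tau)$ have injective derivatives.

Examples are rotation alone, rotation with scaling and shearing, rigid motions, and the six-parameter affine family. By (A1), $a_i$ traces a nondegenerate ellipse as $\theta$ varies. In particular, $\partial_\theta a_i$ and $\partial_\theta^2a_i=-a_i$ are linearly independent.

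Unless stated otherwise, constants depend only on the composition and on $H$. The positive constants $c,C$ may change between occurrences. We measure distances between parameters by

$$\rho(\kappa,\kappa')=\max\{n|\mu-\mu'|_\infty,\ |\tau-\tau'|_\infty\}.$$

In the coordinates $(n\mu,\tau)$, the first and second derivatives of $\xi_z$ are bounded by $C$ for all $z\in G$.

**Interpolation** Bilinear interpolation is

$$I(\xi)=\sum_{j\in\mathbb Z^2}w_j(\xi)x_j,\qquad w_j(\xi)=(1-|\xi_1-j_1|)_+(1-|\xi_2-j_2|)_+.$$

It is $C$-Lipschitz, and it is a polynomial on each *cell*, meaning each closed unit square with integer corners. The transformed image $u(\kappa)$ has pixels $u_z(\kappa)=I(\xi_z(\kappa))$. The orbit is $u(H)$.

**Neural network certification** For $1\le p<\infty$ let $\|v\|_p=(|G|^{-1}\sum_z|v_z|^p)^{1/p}$. For $p=\infty$ we use the maximum norm and read $p/(p+1)$ as $1$. A classifier is a score $F:\mathbb R^G\to\mathbb R$ that is positive where the label is correct. It has *margin* $\gamma$ if it is 1-Lipschitz in $\|\cdot\|_p$ and $F\ge\gamma$ on the orbit.

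A *convex certificate* is a family of convex sets that covers the orbit, with $F>0$ on every set. Its size is the number of calls to an exact verifier.

A convex cover of the orbit is *$\gamma$-tight* if all its points are at distance less than $\gamma$ from the orbit. Such a cover is a certificate for every classifier of margin $\gamma$. Conversely, every convex certificate for the classifier $\gamma-\operatorname{dist}_p(\cdot,u(H))$ is $\gamma$-tight.

*Per-pixel constraints* on a convex split $S\subseteq H$ are functions with $\underline u\le u\le\overline u$ on $S$. Their *gap* is $\overline u-\underline u$, and their relaxation is

$$\{v:\ \underline u(\kappa)\le v\le\overline u(\kappa)\text{ for some }\kappa\in S\}.\tag{1}$$

DeepG takes $S$ to be a box and seeks affine constraints with the smallest mean gap for each pixel.

**Running example** We illustrate the results with rotation by at most $30^\circ$, where $d=k=1$.

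**Problem statement** We ask for the size of the smallest convex certificate, in the worst case over images and classifiers of margin $\gamma$. We will compare it with

$$R_p(n,\gamma)=n^k\min\{\gamma^{-p/(p+1)},\,n^2\}^d.$$

## 4 Lower bounds via midpoints and grid crossings

**Motivation** Two parameters at distance $\rho\le1$ give preimages about $\rho$ apart. We expect a fraction $\rho$ of the preimages to cross a grid line, each leaving a defect of size $\rho$ in the average of the two images. The total defect then has norm $\rho^{1+1/p}$. This should persist down to $\rho\approx n^{-2}$, where only a few crossings remain. We now build a network that detects these defects and make the count rigorous.

**Step 1: Build a network that is constant on the orbit** Choose a finite set $E\subset\mathbb Z^2\setminus\{0\}$ such that, for every parameter in $H$, each closed coordinate quadrant contains $Ae$ for some $e\in E$. Such a set exists by compactness: the preimage of an open quadrant contains a lattice vector, and the same vector works for nearby parameters. Fix an integer $P\ge4\max_{H,E}|Ae|_\infty$.

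Let $W=\{z\in G:|z|_\infty\le\omega n\}$. For a small constant $\omega$ and large $n$, the pixels $z,z+e,z+2e$ lie in $G$ and have preimages in $[-n,n]^2$, for all $z\in W$, $e\in E$ and $\kappa\in H$. Define the image

$$x_j=\varphi(j_1)+\varphi(j_2),\qquad \varphi(t)=\frac{\operatorname{dist}(\max\{t,0\},\,2P\mathbb Z)}{2P},\tag{2}$$

and the network

$$F(v)=\gamma-\|\psi(v)\|_p,\qquad \psi_z(v)=\frac1{4|E|}\min_{e\in E}|v_z-2v_{z+e}+v_{z+2e}|,\tag{3}$$

with $\psi_z=0$ for $z\notin W$. The network applies $|E|$ convolution filters, takes absolute values and a minimum over channels, and pools over $W$. For $p=1$ and $p=\infty$ it is a ReLU network with average or max pooling. Selecting the smoothest one-sided stencil is an idea from ENO schemes [17].

**Lemma 1.** *The network (3) is 1-Lipschitz and equals $\gamma$ on the orbit of (2).*

*Proof.* With $y=v-v'$ we have
$$|\psi_z(v)-\psi_z(v')|\le\frac1{4|E|}\sum_e\big(|y_z|+2|y_{z+e}|+|y_{z+2e}|\big),$$
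which gives the Lipschitz bound.

On $[-n,n]^2$ we have $I(\xi)=\varphi(\xi_1)+\varphi(\xi_2)$, and this function is affine on each square of the grid $P\mathbb Z^2$. Take such a square containing $\xi_z$, and choose $e$ with $Ae$ in the quadrant pointing to its farthest corner. The points $\xi_z$, $\xi_z+Ae$ and $\xi_z+2Ae$ all lie in the square. Hence $\psi_z=0$. ∎

**Step 2: Count the grid crossings** Choose an interior point $\kappa_0$ at which (A2) holds. Each $a_i\cdot e$ is a nonzero sinusoid in $\theta$, so after perturbing $\kappa_0$ we may assume that none of them vanishes there. A sufficiently small fixed ball $B\subset H$ around $\kappa_0$ has three properties for large $n$.

- **(B1)** For $i=1,2$ and $e\in E$, the number $a_i\cdot e$ has constant sign on $B$ and modulus at least a constant $\eta\in(0,P/4]$.
- **(B2)** For $\kappa,\kappa'\in B$, we have $n|A(\mu)-A(\mu')|+|b(\kappa)-b(\kappa')|\ge c\rho(\kappa,\kappa')$.
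- **(B3)** There are axis-parallel squares $Q_1,Q_2\subset[-\omega n,\omega n]^2$ of equal size, each a fixed square dilated by $n$, such that $\xi_{z,i}\ge2P$ and $\xi_{z,3-i}\le-2P$ for $z\in Q_i$ and $\kappa\in B$.

Property (B2) holds because, by (A2), the maps $\mu\mapsto A$ and $\kappa\mapsto(A,b)$ are locally bi-Lipschitz. For (B3), dilate small squares around small multiples of $\pm A(\mu_0)^{-1}(1,-1)^T$.

**Lemma 2.** *If $B$ is small enough, there is a constant $K$ with the following property. For every $N\ge1$, all $\kappa\in B$ outside a set of volume at most $\operatorname{vol}(B)/4$ are* $N$-regular. *This means that, for $i=1,2$, every axis-parallel square $Q$ of side $N$, and every interval $J$ of length $w\in[K/N^2,P)$,*

$$\#\{z\in Q\cap\mathbb Z^2:\ \xi_{z,i}(\kappa)\in J+P\mathbb Z\}\ge wN^2/K.$$

From now on $N$ is a quarter of the side of $Q_i$, and $N_0$ is a constant integer with $K/N_0^2\le\eta/8$. Let $\Gamma\subseteq B$ be a set of volume at least $\operatorname{vol}(B)/2$ whose points are both $N$-regular and $N_0$-regular. Comparing volumes gives:

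$$\text{covering $\Gamma$ by sets of $\rho$-diameter at most $\delta$ takes at least } c\,n^k\delta^{-d}\text{ sets.}\tag{4}$$

**Lemma 3.** *There is a constant $c_1\in(0,1]$ such that the following holds for distinct $\kappa\in\Gamma$ and $\kappa'\in B$. Put $\rho=\rho(\kappa,\kappa')$ and $r=\min\{\rho,1\}$.*

*(a) For some $i$ and some axis-parallel square $Q\subset Q_i$ of side $N$, the displacement $\Delta(z)=\xi_{z,i}(\kappa')-\xi_{z,i}(\kappa)$ has constant sign and modulus at least $c_1\rho$ on $Q$.*

*(b) If $r\ge C/n^2$, then for at least $crn^2$ pixels $z\in Q$, the numbers $\xi_{z,i}(\kappa)$ and $\xi_{z,i}(\kappa')$ lie on opposite sides of a multiple of $P$, both at distance at least $c_1r/4$ from it.*

Both lemmas are proved in Appendix A.1.

**Step 3: Detect a crossing in the midpoint**

**Lemma 4.** *Let $\kappa,\kappa'\in B$, let $z\in Q_i$ be a pixel, and let $t,t'\in P\mathbb Z$ be congruent modulo $2P$. Suppose that $\xi_{z,i}(\kappa)-t$ and $\xi_{z,i}(\kappa')-t'$ have opposite signs and moduli in $[h,\eta]$. Then, for the image (2),*

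$$\psi_z\Big(\frac{u(\kappa)+u(\kappa')}2\Big)\ge\frac h{8P|E|}.$$

*Proof.* Fix $e\in E$ and consider the preimages of $z,z+e,z+2e$. By (B3), coordinate $3-i$ stays negative and contributes nothing. Coordinate $i$ stays within $3P/4$ of $t$, respectively $t'$. In that range $\varphi$ equals a constant plus $\pm1/(2P)$ times the distance to the kink, with the same sign at $t$ and $t'$.

By (B1), both triples move in the same direction, in steps of length at least $\eta$. One triple moves away from its kink and has second difference zero. The other reaches its kink within the first step. If it starts at distance $\alpha\ge h$ and has step length $s$, its distances have second difference $\alpha-2(s-\alpha)+(2s-\alpha)=2\alpha$. So the second difference of the midpoint has modulus at least $h/(2P)$ for every $e$. ∎

**Running example** For rotations we may take $E=\{(\pm1,0),(0,\pm1)\}$ and $P=4$, so the network has four filters. Suppose a preimage coordinate equals $8.1$ at one angle and $7.9$ at another, and both step lengths are about $0.8$. The distances to the kink at $8$ are about $(0.1,0.9,1.7)$ and $(0.1,0.7,1.5)$. Their average has second difference $0.1$. Reversing the direction exchanges the two triples and leaves the same defect.

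**The convex barrier** Combining the three steps gives our main lower bound.

**Theorem 1.** *Assume (A1) and (A2). There are $c,\gamma_0,n_0>0$ such that, for all $n\ge n_0$, $p\in[1,\infty]$ and $0<\gamma\le\gamma_0$, the network (3) has margin $\gamma$ at the image (2), and every convex certificate for it has size at least $c\,R_p(n,\gamma)$.*

The obstruction is not special to the image (2). In the manner of smoothed analysis [18], take any image $\bar x$ and let $x_j=(1-\sigma)\bar x_j+\sigma U_j$, with independent $U_j$ uniform on $[0,1]$. The next theorem applies to this $x$.

**Theorem 2.** *Assume (A1) and (A2), and let $n\ge n_0$ and $n^{-4}\le\sigma\le1$. Let the pixels of $x$ be independent, with values in $[0,1]$ and densities at most $1/\sigma$. With probability at least $1-1/n$, for all $p\in[1,\infty]$ and $0<\gamma\le c\sigma$, every $\gamma$-tight convex cover of the orbit has size at least*

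$$c\,n^k\min\{(\sigma/\gamma)^{p/(p+1)},\ n^2/\log n\}^d.$$

The proofs are in Appendices A.2 and A.3.

## 5 Comparison of relaxations

We now compare specific relaxations with the barrier. The proofs are in Appendices A.4–A.6.

**Linear constraints** Constraints that treat each pixel separately already reach it.

**Theorem 3.** *For every image, $p\in[1,\infty]$ and $n^{-4}\le\gamma\le1$, the box $H$ can be covered by at most $C\,R_p(n,\gamma)$ convex polytopes carrying affine per-pixel constraints whose relaxations (1) form a $\gamma$-tight cover.*

Theorems 1 and 3 together give the formula in the abstract.

**DeepG on boxes** Theorem 3 is an existence statement, and its splits need not be boxes. In a wide range, the following simple procedure suffices.

Start by cutting $H$ into $O(n^k)$ *unit boxes*, each of $\rho$-diameter at most $1$ and volume at least $cn^{-k}$. On each box, compute sound affine constraints whose mean gap is within $\gamma/8$ of optimal for every pixel. This is the optimization problem that DeepG addresses. Let $g$ be the vector of mean gaps. Keep the box if $\|g\|_p<\gamma/2$. Otherwise halve all its sides and repeat on the $2^d$ children.

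**Theorem 4.** *Let $p\in[1,\infty]$ and $0<\gamma\le1$. For every image, this procedure returns a $\gamma$-tight cover. If $d<p+1$ or $n\ge\gamma^{-d/(p+1)}$, it examines at most $C_p\,n^k\gamma^{-dp/(p+1)}$ boxes.*

This bound has order $R_p(n,\gamma)$ whenever $\gamma\ge n^{-2-2/p}$.

**Intervals and polynomial constraints** Polynomial constraints can make the relaxation (1) nonconvex, so Theorem 1 does not apply to them. The same example nevertheless limits them.

**Theorem 5.** *Consider the image, network and range of parameters of Theorem 1.*

*(a) Every certificate consisting of products of intervals has size at least $c\,n^k\gamma^{-d}$.*

*(b) Fix $D$, and let $n_0$ and $\gamma_0$ also depend on $D$. Suppose $H$ is covered by convex splits with polynomial per-pixel constraints of degree at most $D$, and $F>0$ on all their relaxations. Then there are at least $c_D\,R_p(n,\gamma)$ splits.*

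Part (a) is tight, since exact pixel ranges on boxes of $\rho$-diameter $c\gamma$ give a $\gamma$-tight cover. For $n^{-2-2/p}\le\gamma\le\gamma_0$, passing from intervals to linear constraints therefore improves the worst case by a factor of order $\gamma^{-d/(p+1)}$.

Table 1: Worst-case order of the number of verifier calls in the running example, for large $n$ and $n^{-2}\le\gamma\le\gamma_0$.

| Relaxation | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| Intervals | $n\gamma^{-1}$ | $n\gamma^{-1}$ | $n\gamma^{-1}$ |
| DeepG constraints with bisection | $n\gamma^{-1/2}$ | $n\gamma^{-2/3}$ | $n\gamma^{-1}$ |
| Polynomials of fixed degree $D\ge1$ | $n\gamma^{-1/2}$ | $n\gamma^{-2/3}$ | $n\gamma^{-1}$ |
| Arbitrary convex sets | $n\gamma^{-1/2}$ | $n\gamma^{-2/3}$ | $n\gamma^{-1}$ |

## 6 Conclusion

For compositions satisfying (A1) and (A2), at large resolution and small margins $\gamma\ge n^{-4}$, per-pixel linear constraints achieve the best worst-case order among all convex relaxations. For $p>1$ the limiting factor is bilinear interpolation. With a compactly supported kernel whose gradient is Lipschitz, Taylor's theorem on a uniform grid gives $O(n^k\gamma^{-d/2})$ calls for every $p$, although this changes the property being certified.

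Our bounds are asymptotic and do not rule out large gains on particular trained networks. We have not determined the order for $\gamma<n^{-4}$, for compositions without a rotation, or with brightness and contrast parameters. We also leave open whether boxes suffice outside the range of Theorem 4.

## References

[1] M. Balunović, M. Baader, G. Singh, T. Gehr, and M. Vechev, "Certifying geometric robustness of neural networks," *NeurIPS*, 2019.

[2] G. Singh, T. Gehr, M. Püschel, and M. Vechev, "An abstract domain for certifying neural networks," *Proc. ACM Program. Lang.*, 2019.

[3] B. Batten, Y. Zheng, A. De Palma, P. Kouvaros, and A. Lomuscio, "Verification of geometric robustness of neural networks via piecewise linear approximation and Lipschitz optimisation," *ECAI*, 2024.

[4] N. Cohen, M. Ducoffe, et al., "Certified geometric robustness – Super-DeepG," arXiv:2604.24379, 2026.

[5] R. Yang, J. Laurel, S. Misailovic, and G. Singh, "Provable defense against geometric transformations," *ICLR*, 2023.

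[6] J. Mohapatra, T.-W. Weng, P.-Y. Chen, S. Liu, and L. Daniel, "Towards verifying robustness of neural networks against semantic perturbations," arXiv:1912.09533, 2019.

[7] J.-G. Durand, P. Kouvaros, M. Gariel, and A. Lomuscio, "Lipschitz optimization for formal verification of homographies," arXiv:2605.23203, 2026.

[8] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang, "A convex relaxation barrier to tight robustness verification of neural networks," *NeurIPS*, 2019.

[9] Y. Mao, Y. Zhang, and M. Vechev, "Expressiveness of multi-neuron convex relaxations in neural network certification," arXiv:2410.06816, 2024.

[10] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research*, 2022.

[11] M. Wakin, D. Donoho, H. Choi, and R. Baraniuk, "The multiscale structure of non-differentiable image manifolds," *SPIE Wavelets XI*, 2005.

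[12] K. Bounja and A. Sakat, "First-order coupling in geometric image transformations: Additive obstructions and decision consequences," arXiv:2611.28110, 2026.

[13] K. Pei, Y. Cao, J. Yang, and S. Jana, "Towards practical verification of machine learning: The case of computer vision systems," arXiv:1712.01785, 2017.

[14] A. Amir, A. Butman, M. Crochemore, G. Landau, and M. Schaps, "Two-dimensional pattern matching with rotations," *Theoretical Computer Science*, 2004.

[15] D. Kleinbock and G. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Annals of Mathematics*, 1998.

[16] L. Guth, "Polynomial partitioning for a set of varieties," *Math. Proc. Cambridge Philos. Soc.*, 2015.

[17] A. Harten, B. Engquist, S. Osher, and S. Chakravarthy, "Uniformly high order accurate essentially non-oscillatory schemes, III," *J. Comput. Phys.*, 1987.

[18] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *J. ACM*, 2004.

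[19] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, 1964.

## A Proofs

### A.1 Proofs of Lemmas 2 and 3

We use the following case of [15, Proposition 2.3].

> Let $f$ be a smooth map from an open subset of $\mathbb R^d$ to $\mathbb R^2$ whose first and second partial derivatives at $\kappa_0$ span $\mathbb R^2$. Then there are a ball around $\kappa_0$ and constants $C,\varepsilon_0>0$ such that the following holds for all $M\ge1$ and $0<\varepsilon\le\varepsilon_0$. The points $\kappa$ of the ball for which the lattice
> $$\Lambda=\{(M^2(f(\kappa)\cdot z+j),\ z/M):z\in\mathbb Z^2,\ j\in\mathbb Z\}$$
> has a nonzero vector shorter than $\varepsilon$ form a set of volume at most $C\varepsilon^{1/(2d)}$.

*Proof of Lemma 2.* By (A1), this result applies to $f=a_i/P$ for $i=1,2$. Take $B$ inside both balls, and fix $\varepsilon$ so that each exceptional set has volume at most $\operatorname{vol}(B)/8$.

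The lattice $\Lambda$ has determinant one. If it has no nonzero vector shorter than $\varepsilon$, Minkowski's second theorem gives three independent lattice vectors of length $O(\varepsilon^{-2})$. Hence there is a constant $m\ge1$ such that every open axis-parallel cube of side $m$ contains a point of $\Lambda$.

Put $K=2Pm^3$. If $N<m$, the range of $w$ is empty. Otherwise take $M=N/m$. The pairs $(z,j)$ with $z\in Q$ and $\xi_{z,i}(\kappa)+Pj\in J$ correspond to the points of $\Lambda$ in a box with sides $M^2w/P$, $m$ and $m$. The first side equals $2m\cdot wN^2/K$. The box therefore contains $\lfloor2wN^2/K\rfloor\ge wN^2/K$ disjoint open cubes of side $m$. Since $w<P$, distinct pairs have distinct $z$. ∎

*Proof of Lemma 3.* The displacement in coordinate $i$ is an affine function of $z/n$, with coefficients $n(a_i(\mu')-a_i(\mu))$ and $b_i(\kappa')-b_i(\kappa)$. All norms on affine functions on a fixed square are equivalent. By (B2), for some $i$ the maximum $\Delta_*$ of $|\Delta|$ on $Q_i$ is therefore at least $2c_1\rho$.

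This maximum is attained at a corner $v$. On $Q=v+(Q_i-v)/4$, the function $\Delta$ differs from $\Delta(v)$ by at most $\Delta_*/2$. This proves (a).

For (b), suppose $\Delta>0$ on $Q$, and apply $N$-regularity with $J=[-c_1r/2,-c_1r/4]$. We obtain at least $crn^2$ pixels that start at least $c_1r/4$ below a multiple of $P$ and end at least $c_1r/2$ above it. If $\Delta<0$, use $-J$. ∎

### A.2 Proof of Theorem 1

The margin is given by Lemma 1. Put $\delta=\max\{\gamma^{p/(p+1)},n^{-2}\}$. Fix a convex set on which $F>0$, and let $S$ consist of the parameters in $\Gamma$ whose images lie in it. For $\kappa,\kappa'\in S$, write $\rho=\rho(\kappa,\kappa')$ and $v=(u(\kappa)+u(\kappa'))/2$. Convexity gives $\|\psi(v)\|_p<\gamma$.

**Nearby pairs** Choose a constant $\rho_0\le1$ so that $\rho\le\rho_0$ moves every preimage by at most $\eta$. If $C/n^2\le\rho\le\rho_0$, Lemmas 3(b) and 4 give $\psi_z(v)\ge c\rho$ for at least $c\rho n^2$ pixels. Thus $\gamma>c\rho^{1+1/p}$. We conclude that

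$$\rho\le\rho_0\quad\Longrightarrow\quad\rho\le C\delta.\tag{5}$$

**Distant pairs** We claim that, for a small constant $\varepsilon_1$ and a large constant $\rho_1$,

$$|\kappa-\kappa'|_\infty\le\varepsilon_1\quad\Longrightarrow\quad\rho\le\rho_1.\tag{6}$$

Suppose not. Since $b$ is bounded, (B2) shows that some entry of $A(\mu')-A(\mu)$ has modulus at least $c\rho_1/n$. Say it lies in row $i$ and column $j$, and let $\Delta(z)=\xi_{z,i}(\kappa')-\xi_{z,i}(\kappa)$. Pack $Q_i$ with a grid of square tiles of side $N_0$. If $\varepsilon_1$ is small, $\Delta$ varies by at most $\eta/8$ on each tile.

Along any line of tiles in direction $j$, the values of $\Delta$ at the centers form an arithmetic progression. Its step is nonzero and has modulus at most $\eta/8$. If $\rho_1$ is large, it spans a length of at least $4P$. Hence a fraction at least $c$ of these values lie in $[5\eta/8,7\eta/8]+2P\mathbb Z$. On the corresponding tiles, $\Delta\in[\eta/2,\eta]+2P\mathbb Z$.

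By $N_0$-regularity, each such tile contains a pixel with $\xi_{z,i}(\kappa)-t\in[-\eta/4,-\eta/8]$ for some $t\in P\mathbb Z$. For this pixel, $\xi_{z,i}(\kappa')-t'\in[\eta/4,7\eta/8]$ for some $t'\equiv t\pmod{2P}$. A pixel belongs to at most four tiles, so Lemma 4 applies with $h=\eta/8$ to at least $cn^2$ pixels. Therefore $\|\psi(v)\|_p\ge\|\psi(v)\|_1\ge c$. For small $\gamma_0$ this is a contradiction, which proves (6).

**Counting** Divide $S$ into $O(1)$ parts of diameter at most $\varepsilon_1$ in $|\cdot|_\infty$. By (6), each part divides into $O(1)$ parts of $\rho$-diameter at most $\rho_0$. By (5), these have $\rho$-diameter at most $C\delta$. The sets $S$ arising from a certificate cover $\Gamma$, so by (4) its size is at least $cn^k\delta^{-d}=cR_p(n,\gamma)$. ∎

### A.3 Proof of Theorem 2

Let $r_0=C_0\log n/n^2$ with $C_0$ a large constant. Fix $\kappa\in\Gamma$, $\kappa'\in B$ and $\kappa''\in H$ with $r=\min\{\rho(\kappa,\kappa'),1\}\ge r_0$. Put

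$$y=\tfrac12u(\kappa)+\tfrac12u(\kappa')-u(\kappa'').$$

**One pixel** Take one of the $crn^2$ pixels $z$ from Lemma 3(b). Let $t$ be the integer crossed by its coordinate $i$, and put $h=c_1r/4$. We can write $y_z=\sum_j\lambda_jx_j$, where the sum involves at most twelve source pixels, all in $G$.

One of $\xi_z(\kappa),\xi_z(\kappa')$ gives total interpolation weight at least $h$ to source pixels with $j_i>t$. The other gives weight at least $h$ to those with $j_i<t$. The point $\xi_z(\kappa'')$ gives weight zero to one of these two sides. Each point uses at most four source pixels, so some $\lambda_j$ is at least $h/8$. Conditioning on all the other source pixels gives

$$\Pr\big(|y_z|\le\sigma h/32\big)\le1/2.$$

**Many pixels** Since $A^{-1}$ is bounded, each source pixel is used by $O(1)$ output pixels under the three parameters. A greedy selection leaves at least $crn^2$ of our pixels with pairwise disjoint sets of source pixels. Their values $y_z$ are independent. By the Chernoff bound, except with probability $e^{-crn^2}$, a quarter of them exceed $\sigma h/32$ in modulus. In that case,

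$$\|y\|_p\ge c\sigma r^{1+1/p}\qquad\text{for all }p\in[1,\infty].\tag{7}$$

**All parameters** Choose $n^{-9}$-nets inside $\Gamma$, $B$ and $H$ for the metric $\rho$. They give $n^{O(1)}$ triples. For large $C_0$, with probability at least $1-1/n$, (7) holds for every net triple with $r\ge r_0$. Rounding a triple to the nets changes $\|y\|_p$ by $O(n^{-9})$, whereas $\sigma r_0^2\ge n^{-8}$. So (7), with a smaller constant, holds for every triple with $r\ge2r_0$.

Suppose a member of a $\gamma$-tight cover contains $u(\kappa)$ and $u(\kappa')$, with $\kappa,\kappa'\in\Gamma$. Their midpoint is within $\gamma$ of some $u(\kappa'')$. Hence

$$r\le C\max\{r_0,(\gamma/\sigma)^{p/(p+1)}\}.$$

For large $n$ and $\gamma\le c\sigma$, the right side is less than $1$, so it also bounds $\rho(\kappa,\kappa')$. Now apply (4). ∎

### A.4 Proof of Theorem 3

**Lemma 5.** *Let $S\subseteq H$ have $\rho$-diameter at most $\delta\in(0,1]$. Suppose that $\xi_z(S)$ lies in a single cell for all but a fraction $f$ of the pixels. Then some convex polytope between $S$ and $H$ carries affine constraints whose gap is a constant vector of norm at most $C(\delta^2+\delta f^{1/p})$. Here $f^{1/p}=0$ if $f=0$.*

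*Proof.* Every $u_z$ varies by at most $C\delta$ on $\operatorname{conv}S$. For the exceptional pixels we use constant bounds.

Now suppose $\xi_z(S)$ lies in a cell on which $I$ equals the polynomial $q$. Let $\kappa=\sum_j\lambda_j\kappa_j$ be a convex combination of points of $S$. By Taylor expansion at $\kappa$, the point $\xi_z(\kappa)$ is within $C\delta^2$ of $\sum_j\lambda_j\xi_z(\kappa_j)$, which lies in the cell. Both $I$ and $q$ are $C$-Lipschitz near the cell, so $|u_z-q\circ\xi_z|\le C\delta^2$ on $\operatorname{conv}S$. Moreover, $q\circ\xi_z$ is within $C\delta^2$ of its first-order Taylor polynomial at a point of $S$. Shifting that polynomial by $\pm C\delta^2$ gives the constraints.

Finally, enclose $\operatorname{conv}S$ in a polytope inside $H$ that lies within $\rho$-distance $\delta^2$ of it. The pixel values and constraints are $C$-Lipschitz in $\rho$, so a further shift by $C\delta^2$ keeps the constraints sound. ∎

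**Walls** Fix a unit box. A *wall* of pixel $z$ is a set $\{\kappa:\xi_{z,i}(\kappa)=t\}$ that meets the box, where $t\in\mathbb Z$ and $\xi_{z,i}$ is not identically $t$. Each pixel has $O(1)$ walls. If a connected subset $S$ of the box meets no wall of $z$, then $\xi_z$ maps the closure of $S$ into one cell.

Replace each angle $\theta$ by $\tan((\theta-\theta_0)/2)$, where $\theta_0$ is its central value in the box. This substitution maps boxes to boxes. After clearing positive denominators, each wall is the zero set of a nonzero polynomial of bounded degree.

We use [16, Theorem 0.3] for hypersurfaces.

> Given $m$ zero sets of nonzero polynomials of bounded degree in $\mathbb R^d$, and given $D\ge1$, there is a nonzero polynomial $\Pi$ of degree at most $D$ such that each connected component of $\{\Pi\ne0\}$ meets $O(m/D)$ of them.

We also use the Milnor–Thom bound [19]: the zero set of a polynomial of degree at most $D$ in $\mathbb R^d$, and its complement, have $O(D^d)$ connected components.

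*Proof of Theorem 3.* Let $0<\delta\le1$. In each unit box, apply Guth's theorem to the $O(n^2)$ walls with $D=\lceil C/\delta\rceil$, so that every component meets fewer than $\delta n^2$ walls. Multiply $\Pi$ by the equations of $O(1/\delta)$ axis-parallel hyperplanes that include the faces of the box and cut it into pieces of $\rho$-diameter at most $\delta$.

There are now $O(\delta^{-d})$ components inside the box, and their closures cover it. Each closure satisfies Lemma 5 with $f\le\delta$, and with $f=0$ if $\delta\le n^{-2}$. We obtain $O(n^k\delta^{-d})$ splits in total. Their gaps have norm at most $C\delta^{1+1/p}$, and at most $C\delta^2$ if $\delta\le n^{-2}$.

Every point of a relaxation (1) differs from some $u(\kappa)$ by at most the gap in each coordinate. Thus $\delta=c\gamma^{p/(p+1)}$ gives a $\gamma$-tight cover. So does $\delta=cn^{-2}$, because $\gamma\ge n^{-4}$. Take the larger of the two values. ∎

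### A.5 Proof of Theorem 4

In this proof constants may depend on $p$. A nonnegative affine function on a box is at most twice its mean. Hence the relaxation of a kept box stays at distance less than $\gamma$ from the orbit. It remains to count the rejected boxes.

A box of *level* $\delta=2^{-j}$ is one obtained by $j$ bisections. It has $\rho$-diameter at most $\delta$ and volume at least $cn^{-k}\delta^d$. Let $f$ be the fraction of pixels having a wall that meets it. By Lemma 5, rejection implies

$$C(\delta^2+\delta f^{1/p})\ge3\gamma/8.$$

In particular $\delta\ge c\gamma$, so the procedure terminates. This also proves the bound for $p=\infty$.

For finite $p$, put $\delta_0=c_0\gamma^{p/(p+1)}$ with $c_0$ small. The levels $\delta\ge\delta_0$ contain $O(n^k\delta_0^{-d})$ boxes altogether. For $\delta<\delta_0$ we have $\delta^2\le c_0^2\gamma$, so rejection implies

$$f\ge(c_2\gamma/\delta)^p,\tag{8}$$

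where $c_2$ does not depend on $c_0$.

**The case $d<p+1$** The zero set of a nonzero polynomial of bounded degree meets $O(M^{d-1})$ boxes of any $M\times\dots\times M$ grid. For $d=1$ this is the bound on the number of roots. In general, only $O(1)$ boxes contain a whole component of the zero set in their interior. Every other box that it meets is met on one of the $O(M)$ grid hyperplanes. Only $O(1)$ of these hyperplanes are contained in the zero set, and induction on $d$ applies to the rest.

Consequently, the sum of $f$ over all boxes of level $\delta$ is $O(n^k\delta^{1-d})$. By (8), at most $Cn^k\delta^{p+1-d}\gamma^{-p}$ of them are rejected. The sum over levels $\delta<\delta_0$ is geometric and is $O(n^k\delta_0^{-d})$.

**The case $d\ge p+1$ and $n\ge\gamma^{-d/(p+1)}$** If a wall of $z$ meets a box of level $\delta$, then some $\xi_{z,i}$ is within $C\delta$ of an integer throughout the box. The indicator of this event is bounded by $C\delta$ times a Fejér kernel of order $\Theta(1/\delta)$, evaluated at $\xi_{z,i}$. The indicator of $G$ is bounded by $4\prod_{j=1}^2(1-|z_j|/(2n))_+$. Expanding the kernel in its Fourier series and summing over $z$ gives, at every point of the box,

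$$f\le C\delta+C\delta\sum_{i=1}^2\ \sum_{1\le m\le C/\delta}\Phi(ma_i),\qquad \Phi(y)=\prod_{j=1}^2\min\Big\{1,\frac1{n^2\operatorname{dist}(y_j,\mathbb Z)^2}\Big\}.\tag{9}$$

Fix all parameters except $\theta$. The curve $a_i(\theta)$ has speed at least $c$ and bounded acceleration. So the range of $\theta$ divides into $O(1)$ intervals, on each of which one coordinate of $a_i$ has derivative at least $c$ in modulus. Each factor of $\Phi$ is at most $1$ and has integral $O(1/n)$ over a period. A change of variables gives $\int_H\Phi(ma_i)\,d\kappa\le C/n$ for every $m\ge1$. The second term in (9) therefore has integral at most $C/n$.

For $\delta<\delta_0$ and small $c_0$, the first term in (9) is at most half the right side of (8). By Markov's inequality, the rejected boxes of level $\delta$ have total volume at most $Cn^{-1}(\delta/\gamma)^p$. Their number is thus at most $Cn^{k-1}\delta^{p-d}\gamma^{-p}$. Summing over levels $\delta\ge c\gamma$ gives $O(n^{k-1}\gamma^{-d})$. By the assumption on $n$, this is $O(n^k\gamma^{-dp/(p+1)})$. ∎

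### A.6 Proof of Theorem 5

**Lemma 6.** *If the network (3) is positive on a product of compact intervals of lengths $g_z$, then $\|g\mathbf 1_W\|_p\le C\gamma$.*

*Proof.* Partition $W$ into residue classes modulo a fixed integer larger than $2\max_E|e|_\infty$. Fix one class and a point $v$ of the product. If $z$ is in the class, then $z+e$ and $z+2e$ are not. We can therefore change all the values $v_z$ in the class independently, moving each within its interval to distance at least $g_z/(2|E|)$ from the $|E|$ numbers $2v_{z+e}-v_{z+2e}$. Then $\psi_z(v)\ge cg_z$ on the class. Since $F(v)>0$, the restriction of $g$ to the class has norm at most $C\gamma$. Sum over the $O(1)$ classes. ∎

*Proof of (a).* Let $\kappa,\kappa'\in\Gamma$ have their images in the same product of intervals, with $0<\rho=\rho(\kappa,\kappa')\le\rho_0$. Take $i$ and $Q$ from Lemma 3(a). By $N$-regularity, at least $cn^2$ pixels in $Q$ have $\xi_{z,i}(\kappa)\in[P/4,3P/4]+P\mathbb Z$. These coordinates move by at most $\eta\le P/4$, so they stay on one linear piece of $\varphi$. Hence $|u_z(\kappa)-u_z(\kappa')|\ge c_1\rho/(2P)$ for these pixels.

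Applying Lemma 6 to the product spanned by the two images gives $\rho\le C\gamma$. Thus (5) holds with $\gamma$ in place of $\delta$. A product of intervals is convex, so (6) also holds. The counting argument of Appendix A.2 now gives the claim. ∎

*Proof of (b).* Let $\delta=\max\{\gamma^{p/(p+1)},n^{-2}\}$. By (4), it suffices to show that every split meets $\Gamma$ in a set of $\rho$-diameter at most $C_D\delta$, for a large constant $C_D$.

Suppose a split violates this. By convexity it contains $\kappa\in\Gamma$ and $\kappa'\in B$ at distance exactly $\rho=C_D\delta$, together with the segment $\kappa_s=\kappa+s(\kappa'-\kappa)$, $s\in[0,1]$. Once $C_D$ is fixed, the choice of $n_0$ and $\gamma_0$ makes $\rho$ as small as we wish.

Take one of the $c\rho n^2$ pixels of Lemma 3(b), crossing at $t\in P\mathbb Z$. Along the segment, $\xi_{z,i}$ is within $O(\rho^2)$ of its chord. Therefore

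$$u_z(\kappa_s)=\varphi(t)\pm\frac{|\Delta(z)|}{2P}\,|s-s_z|+O(\rho^2),$$

where $c_1\rho\le|\Delta(z)|\le C\rho$ and $s_z\in[c,1-c]$.

The $L^1[0,1]$ distance from $|s-s_0|$ to the polynomials of degree at most $D$ is positive and continuous in $s_0\in[c,1-c]$. It is therefore bounded below. The lower constraint $\underline u_z(\kappa_s)$ is such a polynomial in $s$. Hence, for small $\rho$,

$$\int_0^1(\overline u_z-\underline u_z)(\kappa_s)\,ds\ \ge\ \int_0^1|u_z-\underline u_z|(\kappa_s)\,ds\ \ge\ c_D\rho.$$

For some $s$, the average gap over these $c\rho n^2$ pixels is then at least $c_D\rho$. By the power mean inequality, the gap vector $g$ at $\kappa_s$ satisfies

$$\|g\mathbf 1_W\|_p\ge c_D'\rho^{1+1/p}\ge c_D'C_D\gamma,$$

where $c_D'$ does not depend on $C_D$. The relaxation contains the whole product $[\underline u(\kappa_s),\overline u(\kappa_s)]$. For large $C_D$ this contradicts Lemma 6. ∎
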